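# Layer Ordering Can Move the Density Evolution Threshold of Min-Sum LDPC Decoders Arbitrarily Far

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the layer order of a row layered decoder can move the density evolution threshold of the min-sum algorithm (MSA) over the binary-input Gaussian channel. For every $\varepsilon>0$, we construct a high-rate protograph on which one order has a threshold within $\varepsilon$ dB of the Shannon limit. Its reverse, one of its cyclic shifts, almost all other orders and the flooding schedule are more than $1/\varepsilon$ dB from that limit. On a second protograph, flooding is within $\varepsilon$ dB of the limit and *every* row layered schedule is more than $1/\varepsilon$ dB from it. These gaps are asymptotically the largest possible for the rate and maximum check degree, among protographs with variable degrees at least three. The base matrices are very large. The results hold for plain MSA and for normalization factors in $[1/2,1]$, and all except the failure of flooding also hold with an offset. Under saturation, they take the form of explicit bit error rate bounds. Finally, for plain MSA over the binary symmetric channel, we prove that on the all-ones $w\times d$ base matrix, with $w\ge4$ fixed and $d$ large, every row layered threshold is polynomially smaller than the flooding threshold.

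## I. Introduction

Practical decoders for low-density parity-check (LDPC) codes usually process the row blocks of the parity-check matrix one after another [1]. Such a *row layered* schedule needs about half as many iterations as the *flooding* schedule [2], [3]. These decoders also commonly replace the sum-product algorithm (SPA) with the min-sum algorithm (MSA), often with normalization or an offset [4]. The order of the layers is then a free design parameter.

Work on the choice of this order falls into two categories. The first seeks fast convergence, for instance by updating low-degree checks first [5] or by optimizing a density evolution (DE) criterion [6], [7]. The second concerns trapping sets and the error floor [8]–[10]. In particular, Farsiabi and Banihashemi [9] built a linear model of trapping sets under row layered saturating SPA. They proved that its dominant eigenvalue is unchanged when the order is cyclically shifted or reversed, and they used the model to optimize the order. They also reported three experimental findings: a well-chosen order outperforms flooding, an order that is good for SPA is also good for MSA, and the waterfall region is hardly affected by the order.

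For exact SPA, the last finding has a familiar explanation. The computation tree of $\ell$ iterations with $m_b$ layers contains the tree of $\ell$ flooding iterations and is contained in the tree of $\ell m_b$ flooding iterations. Since SPA is optimal on a tree, all schedules have the same DE threshold. This argument does not apply to MSA. We know of no earlier proof that the MSA threshold depends on the layer order at all.

In this paper, we ask how large the gain from ordering can be for MSA, and whether some order always matches flooding. Consider the additive white Gaussian noise (AWGN) channel and a base matrix with column weights at least three and row weights at most $D$. A union bound of a standard type [11], [12] places the threshold of every schedule between the Shannon limit and $E_s/N_0=\ln D+O(1)$. We show that a single high-rate base matrix can approach both ends of this interval, in two different ways.

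1. On our first matrix, one order is near the Shannon limit. Its reverse, a cyclic shift of it and almost all other orders give essentially no coding gain up to $E_s/N_0=\ln D-O(\ln\ln D)$, however many iterations are run. Without an offset, flooding fails in the same way.
2. On our second matrix, flooding is near the Shannon limit, and every row layered schedule fails over the same range. This holds even if the order changes between iterations.

For MSA, the gain from ordering is therefore unbounded, even among orders that the eigenvalues of [9] cannot distinguish. The loss of the *best* order relative to flooding is also unbounded.

It is well known that MSA overestimates reliabilities [4]. Our main step is to prove that serial updates can turn this error into a permanent state, in which the messages keep their magnitudes but have almost unbiased signs. We do so by tracking the Kolmogorov distance between a message and its negative.

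Our theorems concern DE for MSA, and the AWGN examples are far larger than practical base matrices. They limit how far the findings of [9] can be generalized, and do not conflict with the simulations reported there.

Section II fixes the model. Sections III and IV give conditions for convergence and for failure, respectively. Section V contains the constructions and the main theorems. Section VI treats regular codes over the binary symmetric channel (BSC), and Section VII concludes.

## II. Preliminaries

### A. Notations

Except in Section VI, transmission is by BPSK over the AWGN channel, and $s=E_s/N_0$ is on a linear scale. By symmetry, we assume that the all-zero codeword is sent. A channel log-likelihood ratio (LLR) $L$ is then Gaussian with mean $4s$ and variance $8s$. The uncoded bit error rate (BER) is $p(s)=Q(\sqrt{2s})$, where $Q$ is the Gaussian tail function. The Shannon limit at rate $R$ is denoted by $s_{\rm Sh}(R)$.

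A base matrix, or protograph, is a binary $m_b\times n_b$ matrix, with design rate $R=1-m_b/n_b$. We write $u\in c$ if row $c$ has a one in column $u$, and $w_u$ for the weight of column $u$. Throughout, all column weights are at least three, all row weights are at least two, and no column is punctured. A code is obtained by replacing the ones with permutation matrices. Each base row then becomes one layer of check nodes (CNs).

### B. MSA, Flooding and Layered Schedules

Define

$$
\operatorname{ms}(x_1,\dots,x_n)=\Big(\prod_i\operatorname{sign}x_i\Big)\min_i|x_i|,\qquad
\phi(z)=\operatorname{sign}(z)\min\{K,\ \alpha\max(|z|-\delta,0)\}.
$$

The normalization factor $\alpha\in[1/2,1]$, the offset $\delta\ge0$ and the saturation level $K\in[3,\infty]$ are fixed constants. Plain MSA has $\phi(z)=z$.

All CN messages are initially zero. An update of row $c$ computes, for all $u,v\in c$,

$$
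X_{u\to c}=L_u+\sum_{c'\ni u,\ c'\ne c}M_{c'\to u},\qquad
M_{c\to v}=\phi\big(\operatorname{ms}(X_{u\to c}:u\in c,\ u\neq v)\big).\tag{1}
$$

A flooding iteration updates all rows simultaneously. An iteration of a *row layered schedule* updates every row once, one row at a time. The order is chosen in advance and may vary between iterations. A *layer order* is a row layered schedule that uses the same order in all iterations.

### C. Density Evolution

In DE [13], the recursion (1) is applied to distributions, and the arguments of every sum and of every $\operatorname{ms}$ are independent. For any fixed number of iterations, DE is exact on liftings of sufficiently large girth. For cyclic liftings with short cycles it is an approximation, as it is in [9].

Let $P_\ell(s)$ be the average over the columns $u$ of $\Pr\{L_u+\sum_{c\ni u}M_{c\to u}<0\}$ after iteration $\ell$.

**Definition 1.** A schedule *converges at* $s$ if

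$$
\limsup_{\ell\to\infty}P_\ell(s)\le 8e^{-s-3K/2}.\tag{2}
$$

For $K=\infty$, this means $P_\ell(s)\to0$. In that case, the *threshold* $s^*$ is the infimum of those $s'$ such that the schedule converges at every $s\ge s'$.

For the saturation level $K=31.75$ used in [9], the right side of (2) is below $2\times10^{-20}e^{-s}$.

## III. A Condition for the Convergence of MSA

Let $\mathcal B(X)=\mathbb Ee^{-X/2}$. This quantity bounds $\Pr\{X\le0\}$, is multiplicative over independent sums, and satisfies $\mathcal B(L)=e^{-s}$. Since $\operatorname{ms}(x_1,\dots,x_n)\ge\min_ix_i$, we have the usual union bound

$$
\mathcal B(\operatorname{ms}(X_1,\dots,X_n))\le\sum_i\mathcal B(X_i).\tag{3}
$$

Put $\eta=e^{-K/2}<1/4$. From $\phi(z)\ge\min\{K,\alpha(z-\delta)\}$ and Jensen's inequality, $\mathcal B(\phi(Z))\le\eta+(e^{\delta/2}\mathcal B(Z))^\alpha$. As $\alpha\ge1/2$,

$$
e^{\delta/2}\mathcal B(Z)\le z\le1\quad\Longrightarrow\quad\mathcal B(\phi(Z))\le\eta+\sqrt z.\tag{4}
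$$

Let $n_u(c)$ be the number of rows containing $u$ that are updated strictly before $c$ in the first iteration. For flooding, $n_u(c)=0$. Define

$$
\lambda=\max_c\sum_{u\in c}2^{-n_u(c)},\qquad \lambda_\infty=\max_c\sum_{u\in c}2^{1-w_u}\le\lambda .
$$

**Proposition 1.** *For flooding and for every row layered schedule, the following hold.*

*(a) If $s\ge\ln(16\lambda_\infty)+\delta/2$, and all CN messages have $\mathcal B\le1/2$ at the end of some iteration, then the schedule converges at $s$.*

*(b) The schedule converges at every $s\ge\ln(16\lambda)+\delta/2$.*

*Proof.* (a) Suppose that all stored messages have $\mathcal B\le b$, where $2\eta\le b\le1/2$. Since $w_u\ge3$,

$$
\mathcal B(X_{u\to c})\le e^{-s}b^{w_u-1}\le4b^2e^{-s}2^{1-w_u}.
$$

By (3), we can apply (4) with $z=b^2/4$. Every new message thus has $\mathcal B\le\eta+b/2\le b$. After a complete iteration, $b$ may be replaced by $\eta+b/2$, and these bounds tend to $2\eta$. The BER is at most $e^{-s}b^3$, which gives (2).

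(b) A message that has not yet been computed has $\mathcal B=1$. If all messages computed so far in the first iteration have $\mathcal B\le1/2$, then (4) applies to the next update with $z=1/16$. The new messages therefore also have $\mathcal B\le1/2$. By induction, part (a) applies at the end of the first iteration. ∎

If all row weights are at most $D$, then $\lambda\le D$. Together with the converse to the coding theorem, this shows that for $K=\infty$ and $R>0$, every schedule satisfies

$$
s_{\rm Sh}(R)\le s^*\le\ln(16D)+\delta/2.\tag{5}
$$

## IV. A Condition for the Failure of Row Layered MSA

In this section, we introduce a measure of the sign information in a message. We study it at variable nodes and at CNs, and then show that it can remain small in all iterations.

### A. Asymmetry at Variable Nodes

For a real random variable $X$, let

$$
S_X(x)=\Pr\{X>x\}-\Pr\{X<-x\},\qquad\beta(X)=\sup_{x\ge0}|S_X(x)|\le 1.
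$$

We call $\beta(X)$ the *asymmetry* of $X$. For $x<0$, $S_X(x)$ is the left limit of $S_X$ at $|x|$. Hence $\beta(X)=d_{\rm K}(X,-X)$, where $d_{\rm K}$ is the Kolmogorov distance, that is, the supremum distance between distribution functions.

We use the following classical result, in which $\mathcal L(Y;\mu)=\sup_x\Pr\{x\le Y\le x+\mu\}$.

**Theorem 1 (Kolmogorov–Rogozin inequality [14]).** *There is an absolute constant $C_0$ such that, for independent $Y_1,\dots,Y_n$ and $\mu>0$,*

$$
\mathcal L\Big(\sum_iY_i;\mu\Big)\le C_0\Big(\sum_i\big(1-\mathcal L(Y_i;\mu)\big)\Big)^{-1/2}.
$$

**Lemma 1.** *Let $W=\sum_iM_i$ be a finite sum of independent variables, and let $\mu>0$. Put $\Delta=\sum_i\beta(M_i)$ and $\Gamma=\sum_i\Pr\{|M_i|>\mu\}$. Let $U$ and a channel LLR $L$ be independent of $W$. Then*

*(a) $\beta(W)\le\Delta$;*

*(b) $\beta(U+W)\le\Delta+C_0(1+2\mathbb E|U|/\mu)\sqrt{2/\Gamma}$;*

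*(c) $\Pr\{L+W<0\}\ge p(s)-\Delta/2$.*

*Proof.* Let $M_i^*$ be $M_i$ multiplied by an independent uniform sign, and let $W^*=\sum_iM_i^*$. Then $d_{\rm K}(\pm M_i,M_i^*)=\beta(M_i)/2$. Adding the same independent variable to both arguments does not increase $d_{\rm K}$. Replacing one summand at a time thus gives $d_{\rm K}(\pm W,W^*)\le\Delta/2$, which proves (a).

The same bound gives

$$
\beta(U+W)\le\Delta+d_{\rm K}(U+W^*,-U+W^*).
$$

Given $U=u$, the two distribution functions in the last term differ by at most the probability that $W^*$ lies in an interval of length $2|u|$. This is at most $(1+2|u|/\mu)\mathcal L(W^*;\mu)$. An interval of length $\mu$ cannot meet both $(\mu,\infty)$ and $(-\infty,-\mu)$, so

$$
1-\mathcal L(M_i^*;\mu)\ge\tfrac12\Pr\{|M_i|>\mu\}.
$$

Theorem 1 now gives (b).

For (c), write $L=4s+G$ with $G$ a centered Gaussian. Among intervals of a given length, the centered one has the largest probability under $G$. Since $G+W^*$ is symmetric,

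$$
\Pr\{L+W^*<0\}=\tfrac12\Pr\{|G+W^*|>4s\}\ge\tfrac12\Pr\{|G|>4s\}=p(s).
$$

Replacing $W^*$ by $W$ changes the left side by at most $\Delta/2$. ∎

### B. Asymmetry at Check Nodes

Fix an integer $d\ge4$, let $h$ be a large integer, and set

$$
D=h+d,\qquad\theta=2Q(\delta/\sqrt8),\qquad\mu=\alpha\theta/D,\qquad\gamma(M)=\Pr\{|M|>\mu\},
$$

$$
p_\delta=\Pr\{L<-\delta\},\qquad\kappa=2\exp\big(-(h-1)p_\delta/4\big).
$$

Note that $0<\theta\le1$, with $\theta=1$ when there is no offset.

**Lemma 2.** *Let $s\ge1$ and $1\le n\le D$. Let $M=\phi(\operatorname{ms}(X_1,\dots,X_n))$, where $X_i=L_i+W_i$, the $L_i$ are channel LLRs, and all $L_i$ and $W_i$ are independent. Then*

*(a) $\beta(M)\le\prod_i\beta(X_i)$;*

*(b) $\gamma(M)\ge\theta^D/2$;*

*(c) if $\beta(W_i)\le1/2$ for at least $h-1$ indices $i$, then $\beta(M)\le\kappa\gamma(M)$.*

*Proof.* Let $Z=\operatorname{ms}(X_1,\dots,X_n)$. For $x\ge0$, we have $S_X(x)=\mathbb E[\operatorname{sign}(X)\mathbf 1\{|X|>x\}]$, so $S_Z(x)=\prod_iS_{X_i}(x)$. Moreover, $S_M(y)=S_Z(\delta+y/\alpha)$ for $0\le y<K$, and $S_M(y)=0$ for $y\ge K$. Therefore

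$$
\beta(M)\le\sup_{x\ge\delta}\prod_i|S_{X_i}(x)|,\tag{6}
$$

which implies (a).

Let $T_i=\Pr\{|X_i|>\delta\}$. Conditioning on $W_i$ shows that $T_i\ge2Q(\delta/\sqrt{8s})\ge\theta$. It also shows that $X_i$ has a density bounded by $(16\pi s)^{-1/2}<1/4$. Thus

$$
\gamma(M)=\prod_i\Pr\Big\{|X_i|>\delta+\frac\theta D\Big\}\ge\prod_i\Big(T_i-\frac{\theta}{2D}\Big)\ge\Big(1-\frac1{2D}\Big)^n\prod_iT_i\ge\frac12\prod_iT_i.\tag{7}
$$

This proves (b).

For every $i$ and $x\ge\delta$,

$$
|S_{X_i}(x)|\le\max\big(\Pr\{X_i>\delta\},\Pr\{X_i<-\delta\}\big)\le T_i.
$$

If $\beta(W_i)\le1/2$, then the events $W_i\ge0$ and $W_i\le0$ each have probability at least $1/4$. Both probabilities in the maximum are then at least $p_\delta/4$. They sum to $T_i$, so the maximum is at most $T_i-p_\delta/4\le T_i(1-p_\delta/4)$. Substituting in (6) and using (7) proves (c). ∎

### C. Persistence of Small Asymmetry

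We now designate $h$ columns of the base matrix as *hubs*. Let $h_c$ be the number of hubs in row $c$, and call the row *full* if $h_c=h$. Define

$$
s_1=\ln h-2\ln\ln h,\qquad N_0=\lceil2h^7\theta^{-D}\rceil+1.
$$

**Definition 2.** A schedule *stalls at* $s$ if $P_\ell(s)\ge(1-2/h)\,p(s)$ for every $\ell\ge1$.

A decoder that stalls is thus essentially no better than uncoded detection. From here on, "large $h$" means that $h$ exceeds a constant depending only on $d$, $\alpha$ and $\delta$.

**Proposition 2.** *Let $h$ be large. Suppose that a base matrix has $h$ hubs and at least $h^2$ other columns, the latter all of weight three. Suppose that every row has weight at most $D$ and contains at least four hubs, and that*

$$
\sum_{c\ni v}h^{-2(h_c-1)}\le h^{-3}\quad\text{for every hub }v.\tag{8}
$$

*If the first $N_0$ rows in the first iteration of a row layered schedule are full, then the schedule stalls at every $s\in[1,s_1]$.*

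*Proof.* We first derive two estimates that hold uniformly for $s\in[1,s_1]$. The standard lower bound on the Gaussian tail gives, for a constant $a>0$ depending only on $\delta$,

$$
p_\delta=Q\big(\sqrt{2s}+\delta/\sqrt{8s}\big)\ge ae^{-s}/\sqrt s\ge a(\ln h)^{3/2}/h.
$$

For large $h$, it follows that

$$
\kappa\le h^{-14},\qquad p(s)\ge p_\delta\ge1/h.\tag{9}
$$

Also, $1/\mu=O(h)$. In the notation of Lemma 1, part (b) of that lemma gives

$$
\mathbb E|U|\le(\ln h)^3,\quad\Gamma\ge h^7,\quad\Delta\le\tfrac12h^{-2}\quad\Longrightarrow\quad\beta(U+W)\le h^{-2},\tag{10}
$$

because its second term is $O(h^{-5/2}(\ln h)^3)$. The choice $U=L$ is allowed, as $\mathbb E|L|\le5s\le5\ln h$.

*The initial updates.* During the first $N_0$ updates, all hubs have the same message distributions by symmetry. Let $\Gamma_t$ be the sum of $\gamma(M)$ over the messages sent to one hub in the first $t$ updates. Let $\tau$ be the least $t$ with $\Gamma_t\ge h^7$. By Lemma 2(b), $\tau<N_0$, and by minimality, $\Gamma_\tau\le h^7+1$. Call the messages of the first $\tau$ updates *initial*.

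Every initial message satisfies $\beta(M)\le\kappa\gamma(M)$. Indeed, suppose that this holds before update $t\le\tau$. The messages entering any hub then have total asymmetry at most $\kappa\Gamma_{t-1}\le1/2$, so Lemmas 1(a) and 2(c) give the claim for update $t$. By (9), the initial messages entering a hub therefore have total asymmetry at most $\kappa(h^7+1)\le h^{-6}$.

*The later updates.* We show by induction that, in each update after the first $\tau$, every hub input $X_{v\to c}$ has asymmetry at most $h^{-2}$. Assume that this has held so far. By Lemma 2(a), each non-initial message computed by a row $c'$ has asymmetry at most $h^{-2(h_{c'}-1)}$. Messages not yet computed have asymmetry zero. By (8), the CN messages summed in the next hub input satisfy

$$
\Delta\le h^{-6}+h^{-3}\le\tfrac12h^{-2}.
$$

They also satisfy $\Gamma\ge h^7$. In the first iteration, this is because they include all $\tau$ initial messages to that hub. In later iterations, they include computed messages from at least $N_0-1$ full rows, each with $\gamma\ge\theta^D/2$. Now (10) completes the induction.

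*The error rate.* Every CN message has asymmetry at most $h^{-6}$, by (9) if it is initial and by $h_c\ge4$ otherwise. By Lemma 1(c) and (9), each non-hub column has error probability at least

$$
p(s)-\tfrac32h^{-6}\ge(1-1/h)p(s).
$$

These columns form a fraction at least $1-1/h$ of all columns. ∎

## V. The Effect of Row Block Permutations on the Threshold

### A. The Base Matrices

Let $h=2^{k+1}$, and let $\mathbf 1$ denote an all-ones matrix. The *core* $\mathbf C$ is obtained by stacking the matrices $\mathbf I_{2^{k-j}}\otimes\mathbf 1_{1\times2^{j+1}}$ for $j=1,\dots,k$, in this order. Its $j$th level partitions $h$ columns into checks of degree $2^{j+1}$. The core has $h/2-1$ rows and column weight $k$. Define

$$
\mathbf H_1=\begin{bmatrix}\mathbf C&\mathbf 0\\ \mathbf 1_{3N_1\times h}&\mathbf I_{N_1}\otimes\mathbf 1_{3\times d}\end{bmatrix},\qquad
\mathbf H_2=\begin{bmatrix}\mathbf 1_{3N_2\times h}&\mathbf I_{N_2}\otimes\mathbf 1_{3\times d}\end{bmatrix},
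$$

where $N_1=\lceil h^{10}\theta^{-D}\rceil$ and $N_2=h^h$. The first $h$ columns are the hubs. Both matrices consist of many copies of the $(3,d)$-regular protograph joined through the hubs, and both design rates tend to $1-3/d$ as $h\to\infty$.

For large $h$, we have $N_0\le N_1\le N_2$. The sum in (8) is then at most $kh^{-6}+3h^{2-h}\le h^{-3}$, so both matrices satisfy the hypotheses of Proposition 2.

Finally, set

$$
s_0=\ln(200d)+\delta/2.
$$

This value does not depend on $h$, whereas $s_1\to\infty$ as $h\to\infty$.

### B. An Unbounded Gain from Ordering

**Theorem 2.** *For every sufficiently large power of two $h$, DE of MSA on $\mathbf H_1$ has the following properties.*

*(a) The natural (top to bottom) layer order converges at every $s\ge s_0$.*

*(b) The reverse order stalls at every $s\in[1,s_1]$. So does the cyclic shift that starts at the first full row, and so do all but a fraction at most $h^{-2}$ of all layer orders.*

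*(c) If $\delta=0$, then flooding stalls at every $s\in[1,s_1]$.*

*Proof.* (a) For a core row at level $j$, the sum defining $\lambda$ equals $2^{j+1}2^{-(j-1)}=4$. For a row below the core, it is at most $h2^{-k}+d=d+2$. Since $16(d+2)\le200d$, Proposition 1(b) applies.

(b) Both named orders begin with at least $3N_1\ge N_0$ full rows, so Proposition 2 applies. In a uniformly random order, the probability that some core row is among the first $N_0$ rows is at most

$$
\frac h2\cdot\frac{N_0}{3N_1}\le\frac h2\cdot\frac{4h^7}{3h^{10}}\le h^{-2}.
$$

Proposition 2 applies to all remaining orders.

(c) Here $\theta=1$ and $N_1=h^{10}$. In the first iteration, all inputs are channel LLRs. By Lemma 2, every message from a row below the core has $\beta\le\kappa$ and $\gamma\ge1/2$. Every core message satisfies $\mathbb E|M|\le\mathbb E|L|$.

Write a hub input of the second iteration as $U+W$, where $U$ collects the channel LLR and the core messages. Then

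$$
\mathbb E|U|\le5(k+1)\ln h,\qquad\Gamma\ge(3h^{10}-1)/2,\qquad\Delta\le3h^{10}\kappa\le3h^{-4}.
$$

By (10), all hub inputs of the second iteration have asymmetry at most $h^{-2}$.

If this bound holds in one iteration, then Lemma 2 and (8) give $\Delta\le h^{-3}$ and $\Gamma\ge h^7$ for the hub inputs of the next, now with $U=L$. By (10), it holds in all subsequent iterations. Non-hub columns do not meet the core, so the messages entering them always have asymmetry at most $h^{-6}$. The last step of the proof of Proposition 2 then applies. ∎

By [9, Propositions 2 and 3], the natural order and the two orders named in (b) give the same dominant eigenvalue for every leafless elementary trapping set of a cyclic lifting. The shifted order even performs the same sequence of updates as the natural one, except that it omits fewer than $h/2$ core updates at the very start. No number of further iterations compensates for this omission.

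**Remark 1.** For $\delta=0$, reversal has the same effect on matrices of bounded average degree. Keep the core and the last $N_0$ rows of $\mathbf H_1$ unchanged. In every other row, retain only the first eight of the hub entries. The sum in (8) is at most $kh^{-6}+3h^{-4}+N_0h^{2-2h}\le h^{-3}$, and the natural order still has $\lambda\le d+2$. Hence the natural order converges for $s\ge s_0$, and its reverse stalls on $[1,s_1]$. The average row weight now tends to $d+8$ as $h\to\infty$.

### C. An Unbounded Loss for Every Order

In the first flooding iteration, all rows see uncorrupted channel values. Their messages have an exponentially small bias toward the correct sign, and $\mathbf H_2$ has enough rows for the hubs to extract this bias. This leads to the next proposition, which is proved in the Appendix.

**Proposition 3.** *For large $h$, flooding on $\mathbf H_2$ converges at every $s\ge s_0$.*

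A layered decoder feeds its first messages back into the remaining rows, and destroys the bias before it can accumulate.

**Theorem 3.** *For every sufficiently large power of two $h$, DE of MSA on $\mathbf H_2$ converges under flooding at every $s\ge s_0$. Under every row layered schedule, it stalls at every $s\in[1,s_1]$.*

*Proof.* The first claim is Proposition 3. All rows of $\mathbf H_2$ are full, so Proposition 2 gives the second. ∎

### D. Optimality of the Gaps

**Corollary 1.** *Let $K=\infty$ and $0<\varepsilon<1$. One can choose $d$ and $h$ so that the following hold for both $\mathbf H_1$ and $\mathbf H_2$.*

*(a) The converging schedules of Theorems 2 and 3 have thresholds within $\varepsilon$ dB of the Shannon limit.*

*(b) The stalling schedules have thresholds more than $1/\varepsilon$ dB above the Shannon limit.*

*(c) The ratio of a threshold in (b) to the threshold in (a) is at least $1-\varepsilon$ times the upper bound $(\ln(16D)+\delta/2)/s_{\rm Sh}(R)$ implied by (5).*

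*Proof.* The binary entropy of $x\in[0,1/2]$ is at least $2x$, so the channel capacity is at most $1-2p(s)$. For large $h$, we have $1-R\le4/d$, and hence $p(s_{\rm Sh}(R))\le2/d$. Thus $s_{\rm Sh}(R)\ge(1-o(1))\ln d$ as $d\to\infty$. We can therefore fix $d$ so that $s_0/s_{\rm Sh}(R)$ is as close to one as we wish for all large $h$. This proves (a).

Now let $h\to\infty$. The Shannon limit stays bounded, while every stalling schedule has $s^*\ge s_1=\ln D-O(\ln\ln D)$. This proves (b) and (c). ∎

## VI. Regular Codes over the BSC

The matrices of Section V are very irregular. With hard-decision inputs, a loss for every order already occurs for regular codes. In this section, the decoder is plain MSA and the channel is a BSC with crossover probability $p\in(0,1/2)$. By scale invariance, the channel values can be taken as $L=\pm1$. A zero total LLR is resolved by a fair coin.

**Theorem 4.** *Fix $w\ge3$, and consider DE on the base matrix $\mathbf 1_{w\times d}$ with $d$ sufficiently large.*

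*(a) Under every schedule, $P_\ell\to0$ if $p<1/(4d^2)$.*

*(b) Under flooding, $P_\ell\to0$ if $p<\frac14d^{-1-2/(w-1)}$.*

*(c) Under every row layered schedule, $P_\ell\ge p/8$ for all $\ell$ if $p\ge8\ln(2w)/d^2$.*

*Proof.* Put $n=d-1$. For $0<\nu<1$, the quantity $\mathcal B_\nu(X)=\mathbb E\nu^X$ is multiplicative over independent sums and satisfies (3). Suppose that all stored messages have $\mathcal B_\nu\le b\le1$, and that

$$
n\,\mathcal B_\nu(L)\,b^{w-2}<1.\tag{11}
$$

Each further iteration then multiplies the bound $b$ by at most the left side of (11). Hence $P_\ell\to0$.

Part (a) is the standard union bound: take $b=1$ and $\nu=\sqrt p$, so that $\mathcal B_\nu(L)\le2\sqrt p$.

For (b), the messages of the first flooding iteration are $\pm1$. They are negative with probability $q=\frac12(1-(1-2p)^n)\le dp$. With $\nu=\sqrt{dp}$, both these messages and $L$ have $\mathcal B_\nu\le2\nu$. The hypothesis gives $d(2\nu)^{w-1}<1$, so (11) holds with $b=2\nu$.

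For (c), let $z\in(0,1)$ and define

$$
y=(1-z)^{w-1},\qquad q'=\tfrac12\big(1-(1-2py)^n\big)-(1-y)^n.
$$

Suppose that

$$
y\ge1/2,\qquad(1-yq')^n\le z.\tag{12}
$$

Call the row that is updated first row 1. We claim that the following hold after every update.

- The messages of row 1 are odd integers, and take each of the values $\pm1$ with probability at least $q'$.
- The messages of all other rows are even integers, and are nonzero with probability at most $z$.

The second property holds initially. When row 1 is updated, its inputs are odd. All CN messages in a given input vanish with probability at least $y$, independently of $L$. The input therefore has each sign with probability at least $py$, and has magnitude one with probability at least $y$. It follows that the output has each sign with probability at least $\frac12(1-(1-2py)^n)$, and has magnitude above one with probability at most $(1-y)^n$. This gives the first property.

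When another row is updated, its inputs are even. An input is zero if the message from row 1 equals $-L$ and the other messages vanish, which has probability at least $yq'$. A single zero input makes the output zero, so (12) gives the second property.

The total LLR is at most zero if $L=-1$, the message from row 1 has magnitude one, and the other messages vanish. Therefore

$$
P_\ell\ge\tfrac12py\big(1-(1-y)^n\big)\ge p/8.
$$

It remains to verify (12). Take $z=1/(2w)$, so that $y\ge1/2$. Since $q'$ increases with $p$, it suffices to consider $p=8\ln(2w)/d^2$. As $d\to\infty$, we have $nyq'\to8y^2\ln(2w)\ge2\ln(2w)$. Hence $(1-yq')^n\le e^{-nyq'}\le z$ for large $d$. ∎

Every row layered threshold, measured in crossover probability, is thus $\Theta(d^{-2})$. For $w\ge4$, the flooding threshold is larger by a factor $\Omega(d^{1-2/(w-1)})$.

**Example 1.** Take $(w,d)=(10,100)$, which has design rate $0.9$. For $p\ge6\times10^{-4}$ and $z=0.01$, we have $y>0.913$, $q'>0.051$ and $(1-yq')^{99}<0.01$. Thus (12) holds, and every row layered schedule has $P_\ell\ge p/8$ for all $\ell$.

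For $p\le1.2\times10^{-3}$, we have $q<0.106$. With $\nu=0.3$, we may take $b=0.622$ after the first flooding iteration, and $\mathcal B_\nu(L)\le0.304$. The left side of (11) is then below $0.68$. The flooding threshold is therefore at least twice that of any row layered schedule.

**Example 2.** The same cancellation occurs in finite quasi-cyclic codes. In the array code [15] with $w\times d$ circulants of prime size $d\ge w$, two CNs from different layers share exactly one variable node. Place two errors in different CNs of the layer that is updated first. After this update, all $2d$ neighbors of the two CNs have total LLR zero. Every CN in another layer then has two zero inputs and sends only zeros. The state repeats in every iteration, so these $2d$ bits remain undecided.

Flooding corrects any $t\le w/2$ errors of this code in one iteration. Indeed, there are no four-cycles, so at most $t$ of the $w+1$ unit terms in any total LLR are negative.

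Unlike the results of Section V, the failures in this section rely on exact cancellation. We do not claim them for normalized or offset MSA.

## VII. Conclusion

We showed that, under DE over the AWGN channel, the MSA thresholds of a single base matrix can differ by asymptotically as much as the Shannon limit and the union bound permit. Reversing or cyclically shifting the layer order is enough to produce this difference. We also showed that the best row layered schedule can be worse than flooding by the same margin. An order selected for its trapping set eigenvalues therefore carries no general guarantee on the MSA waterfall. Proposition 1 provides one sufficient condition that can be checked alongside such a selection.

Two questions remain open. The first is how large these effects can be over the AWGN channel for base matrices of practical size. The second is whether saturation alone can cause a comparable dependence on the order for SPA.

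## Appendix: Proof of Proposition 3

By Proposition 1(b), it suffices to consider $s_0\le s\le\ln(16D)+\delta/2$. In this range $e^s=O(h)$, and all estimates below are uniform in $s$. Every message of the first iteration is distributed as $M=\phi(Z)$, where $Z$ is the $\operatorname{ms}$ of $n=D-1$ channel LLRs. In particular, $|M|$ is at most the magnitude of one channel LLR.

*Step 1: the first messages satisfy $\mathcal B(M)\le3$.* Let $f$ and $F$ be the density and distribution function of $L$. For $x,u\ge0$,

$$
f(x-u)/f(-x-u)=e^{x(1+u/(4s))}\ge e^x.
$$

Integrating over $u$ gives $F(x)\ge e^xF(-x)$. Thus $r=\Pr\{|L|\le x\}$ satisfies $r\ge(e^x-1)F(-x)$.

The event $Z<-x$ requires one input below $-x$ and all other magnitudes above $x$. Hence, for $x>0$,

$$
\Pr\{Z<-x\}\le nF(-x)(1-r)^{n-1}\le\frac{nr(1-r)^{n-1}}{e^x-1}\le\frac1{e^x-1}.
$$

Since $\min\{1,1/(e^x-1)\}\le2e^{-x}$ and $M\ge\min(Z,0)$, we obtain

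$$
\mathcal B(M)\le1+\int_0^\infty\tfrac12e^{x/2}\Pr\{Z<-x\}\,dx\le3.
$$

*Step 2: the hubs become reliable.* The value $S_L(x)$ is positive and continuous in $(x,s)$. It tends to one as $s\to\infty$, uniformly for bounded $x$. Therefore

$$
a_0=\inf\{S_L(x):\ \delta\le x\le\delta+1,\ s\ge1\}>0,
$$

and

$$
\mathbb EM=\int_0^KS_L(\delta+y/\alpha)^n\,dy\ge\alpha a_0^D.
$$

Also, $\mathbb EM^2\le\mathbb EL^2\le24s^2$.

A hub input $X$ of the second iteration is the sum of $L$ and $3N_2-1$ independent copies of $M$. Its mean is at least $N_2a_0^D$, and its variance is at most $72N_2s^2$. Put $x_1=\delta+12$. Since $N_2=h^h$, we have $x_1\le N_2a_0^D/2$ for large $h$. Chebyshev's inequality gives

$$
\Pr\{X<x_1\}\le\frac{288s^2}{h^ha_0^{2D}},\tag{13}
$$

which tends to zero faster than any power of $1/h$.

*Step 3: the second iteration.* Consider a message $\phi(Z')$ of the second iteration, and let $Y$ be the $\operatorname{ms}$ of its $d-1$ or $d$ non-hub inputs. Each of these inputs is the sum of a channel LLR and two independent copies of $M$. By Step 1 and (3), $\mathcal B(Y)\le9de^{-s}$. Since $\mathbb Ee^{|L|/2}\le e^{3s}+e^{-s}$, we also have $\mathbb Ee^{|Y|/2}\le8e^{9s}$.

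If all hub inputs are at least $x_1$, then $Z'\ge\min(Y,x_1)$. In every case, $Z'\ge-|Y|$. The hub inputs are independent of $Y$, so

$$
e^{\delta/2}\mathcal B(Z')\le9de^{\delta/2-s}+e^{-6}+8he^{\delta/2+9s}\Pr\{X<x_1\}.
$$

The first term is at most $9/200$, because $s\ge s_0$. The last term tends to zero by (13). The sum is therefore below $1/16$ for large $h$.

By (4), all messages have $\mathcal B\le1/2$ at the end of the second iteration. Finally, $\lambda_\infty=d/4+h2^{1-3N_2}\le d$, so Proposition 1(a) applies. ∎
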